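\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[english]{babel}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{claim}[thm]{Claim}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqdef}{\stackrel{\rm def}{=}}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{On the Exact Extremality of Tribes\\ Among Boolean Functions of Small Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In~\cite{KLS+15}, Klein, Levi, Safra, Shikhelman and Spinka used tribes of varying sizes to show that Talagrand's influence inequality is tight up to constants. We show that, when the mean is below a small universal constant, these functions are exactly extremal, and nothing else is. More precisely, there is $\mu_0>0$ such that every Boolean function $f$ of mean $\mu\le\mu_0$, on any number of variables, satisfies
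\[ \sum_j \frac{\ln(1+\beta_j)}{\log_2(1+1/\beta_j)}\ \ge\ \ln\frac1{1-\mu},\qquad\text{where }\beta_j=\frac{\Inf_j[f]}{2(1-\mu)}, \]
with equality if and only if $f$ is an OR of ANDs on disjoint sets of variables. In particular, in this range the tribes function of Ben-Or and Linial is, up to symmetry, the unique minimizer of the maximal influence among functions with the same mean and number of variables.
\end{abstract}

\section{Introduction}

Ben-Or and Linial~\cite{BL} introduced the tribes function, an OR of $n/k$ disjoint ANDs of size $k$, as a voting rule in which no voter has much power. Kahn, Kalai and Linial~\cite{KKL88} proved that it is optimal up to a constant factor: some variable of any Boolean function $f$ has influence $\Omega(\Var[f]\log n/n)$. Their theorem and its extension to product spaces~\cite{BKK+92} became basic tools, notably in the study of sharp thresholds~\cite{FK96}.

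Talagrand~\cite{Tal94} strengthened it to a constraint on the whole vector of influences,
\begin{equation}\label{eq:tal}
\sum_{j=1}^n \frac{\Inf_j[f]}{1-\log\Inf_j[f]}\ge K\cdot\Var[f],
\end{equation}
with $K>0$ universal. Klein et al.~\cite{KLS+15} proved a converse: once the corresponding sum for a sequence $a_1,\dots,a_n$ exceeds a certain constant, tribes of suitable, unequal sizes give a roughly balanced function with influences below the $a_j$.

These results leave a constant factor between tribes and the lower bounds. For the maximal influence of a function of mean $\mu$, the best earlier bound we know of is $(2-o(1))\mu(1-\mu)\ln n/n$; see Falik and Samorodnitsky~\cite{FS07} and the closely related work of Rossignol~\cite{Ros06}. Even for small $\mu$, this is only about $\ln 2$ times the value for tribes, and a conjecture in~\cite{FS07} would remove that factor. By contrast, if only the \emph{sum} of the influences is constrained, the extremal problem is solved exactly by the edge-isoperimetric theorem~\cite{Har64}, for which sharp stability is also known~\cite{EKL18}.

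We ask for an exact theorem of this kind when every influence is constrained separately. Namely, given a tribes function $g$ with arbitrary tribe sizes, can another function be more balanced than $g$ while no variable has more influence? We show that it cannot, provided that the mean of $g$ is below a universal constant, and we determine the cases of equality. This follows from a form of~\eqref{eq:tal} that has no error term and is an equality precisely for tribes. The admissible range does not shrink with $n$, so it contains tribes functions of constant variance, whose influences are $\Theta(\log n/n)$. However, the constant is small, we do not compute it, and balanced functions are not covered.

The proof restricts the \emph{least} influential variable. The effect on all other influences is then controlled by the first-level Fourier coefficients of a single set, for which we prove a sharp refinement of Chang's inequality. This also gives a proof of~\eqref{eq:tal} by induction on $n$, without hypercontractivity. Earlier proofs in this spirit include Talagrand's inductive proof of a weaker bound~\cite{Tal97}, the martingale proofs of~\cite{FS07,Ros06}, and the stochastic proof of Eldan and Gross~\cite{EG22}.

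\section{Main Result}

We equip $\{0,1\}^n$ with the uniform measure, write $x^j$ for $x$ with its $j$-th bit flipped, and put $\chi_j(x)\eqdef 2x_j-1$. Logarithms written $\log$ are to base $2$. For $f\colon\{0,1\}^n\to\{0,1\}$, let $\Inf_j[f]\eqdef\Pr[f(x)\ne f(x^j)]$ and
\[ \mu(f)\eqdef\E f,\qquad \nu(f)\eqdef1-\mu(f),\qquad w_j(f)\eqdef\tfrac12\Inf_j[f],\qquad \beta_j(f)\eqdef\frac{w_j(f)}{\nu(f)}, \]
the last when $\nu(f)>0$. We omit $f$ when it is clear. Always $w_j\le\mu$, and $w_j=\E[f\chi_j]$ if $f$ is monotone (increasing). A \emph{tribes function} is an OR of ANDs of literals, where the ANDs use disjoint nonempty sets of variables, of any sizes. The empty OR is the zero function. Let
\[ G(x)\eqdef\frac{\ln(1+x)}{\log(1+1/x)},\qquad G(0)\eqdef0 , \]
and note that $G$ is strictly increasing.

\begin{thm}\label{thm:main}
There is a universal constant $\mu_0>0$ such that, for every $n$, every Boolean function $f$ on $n$ variables with $\mu(f)\le\mu_0$ satisfies
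\begin{equation}\label{eq:main}
\sum_{j=1}^n G(\beta_j)\ \ge\ \ln\frac1{1-\mu}.
\end{equation}
Equality holds for such an $f$ if and only if it is a tribes function.
\end{thm}

A variable in a tribe of size $k$ has $\beta_j=1/(2^k-1)$, so this tribe contributes $-\ln(1-2^{-k})$ to each side of~\eqref{eq:main}. Thus tribes functions do give equality. Some bound on the mean is necessary: for $(x_1\vee x_2)\wedge(x_3\vee x_4)$, of mean $9/16$, the left side is $0.821\ldots$ and the right side is $0.826\ldots$. We do not know whether one can take $\mu_0=1/2$.

Suppose that $k$ divides $n$ and that $\mu=1-(1-2^{-k})^{n/k}$ is at most $\mu_0$. The latter holds whenever $k\ge\log n-\log\log n+C$ for a suitable constant $C$. By Theorem~\ref{thm:main}, every function of mean $\mu$ on $n$ variables satisfies
\[ \max_j\Inf_j[f]\ \ge\ 2^{1-k}(1-2^{-k})^{n/k-1}, \]
and equality holds only for the function of Ben-Or and Linial, up to permuting and negating variables. For general tribe sizes we obtain the following.

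\begin{thm}\label{thm:converse}
There is a universal constant $\mu_1>0$ with the following property. Let $g$ be a tribes function with $\mu(g)\le\mu_1$, and let $f$ be a Boolean function with $\mu(f)\le1/2$ and $\Inf_j[f]\le\Inf_j[g]$ for all $j$. Then $\mu(f)\le\mu(g)$. If equality holds, then $f$ has the same influences as $g$ and is obtained from $g$ by permuting and negating variables.
\end{thm}

Both proofs use an inequality that holds for every mean and is an equality for every subcube. For $\gamma>0$ define
\[ \Phi(x)\eqdef\ln2\int_0^\gamma x^{1+s}\,ds=\frac{x-x^{1+\gamma}}{\log(1/x)} . \]

\begin{thm}\label{thm:gamma}
There is a universal constant $0<\gamma_0\le1/4$ such that, for all $0<\gamma\le\gamma_0$, every Boolean function satisfies
\[ \sum_{j=1}^n\Phi(w_j)\ \ge\ \mu-\mu^{1+\gamma}. \]
\end{thm}

Dividing by $\gamma$ and letting $\gamma\to0$ recovers the edge-isoperimetric inequality
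\begin{equation}\label{eq:harper}
\sum_j w_j\ge\mu\log(1/\mu).
\end{equation}
Taking $\gamma=\gamma_0$ shows that the left side of~\eqref{eq:tal} is at least $2(\mu-\mu^{1+\gamma_0})$, which implies~\eqref{eq:tal} since one may assume there that $\mu\le1/2$.

We shall use the standard \emph{shift} in direction $i$, which sorts the two values of $f$ on each edge $\{x,x^i\}$ into increasing order. It preserves the mean and the set of edges in direction $i$ on which $f$ is nonconstant, and it increases no influence. Shifting in directions $1,\dots,n$ in turn produces a monotone function~\cite{BL,KKL88}. Below, $c,C$ and the constants in $O(\cdot)$ are positive and universal.

\subsection{A refinement of Chang's inequality}

Let
\[ h(b)\eqdef\tfrac{1+b}2\log(1+b)+\tfrac{1-b}2\log(1-b)\ \ge\ b^2/2,\qquad -1\le b\le 1, \]
so that $1-h(b)$ is the entropy of a sign with mean $b$. For $F\colon\{0,1\}^m\to[0,1]$ of mean $a>0$, the \emph{biases} of $F$ are $b_j\eqdef\E[F\chi_j]/a$. The biases of a set are those of its indicator. Subadditivity of entropy gives Chang's inequality~\cite{Cha02,IMR14},
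\begin{equation}\label{eq:chang}
\tfrac12\sum_j b_j^2\le\sum_j h(b_j)\le\log(1/a).
\end{equation}
We need the second inequality for a perturbation of $h$. For $0<s\le1$ let
\[ q_s(b)\eqdef\frac{(1+b)^{1+s}+(1-b)^{1+s}}2-1=\sum_{\ell\ge1}\binom{1+s}{2\ell}b^{2\ell},\qquad r_s(b)\eqdef\frac{q_s(b)}{2^s-1}, \]
and let $r_0\eqdef h$, which is the limit as $s\to0$. The coefficients of the series are nonnegative, $r_s(1)=1$, and $s\ln2\le2^s-1\le s$. Hence
\begin{equation}\label{eq:quad}
b^2/2\le r_s(b)\le b^2,\qquad\text{and}\qquad q_s(\theta b)\le\theta^2q_s(b)\quad\text{for }0\le\theta\le1.
\end{equation}
We also have
\begin{equation}\label{eq:pert}
r_s(b)\le h(b)+Cs\,b^2\sqrt{1-|b|}.
\end{equation}
For $|b|\le1/2$ this holds because $r_s(b)/b^2$ is smooth on $[0,1]\times[-\frac12,\frac12]$. For $|b|=1-\eta$ with $\eta\le1/2$, write
\[ 2r_s(b)=(2-\eta)\frac{(2-\eta)^s-1}{2^s-1}+\eta\,\frac{\eta^s-1}{2^s-1}. \]
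The first term is smooth in $(s,\eta)$ and equals $2$ at $\eta=0$, so it is within $O(s\eta)$ of its value at $s=0$. The second is $\eta\log\eta+O(s\eta\ln^2\eta)$. This proves~\eqref{eq:pert}.

For a real number $k\ge1$ and $0<\gamma\le 1$, define
\[ H_k(b)\eqdef\frac{\int_0^\gamma2^{-ks}q_s(b)\,ds}{\int_0^\gamma2^{-ks}(2^s-1)\,ds}. \]
This is an average of the functions $r_s$, so $b^2/2\le H_k(b)\le b^2$. Comparing the weight with $s2^{-ks}$ shows that the mean $\sigma$ of $s$ in this average satisfies $\sigma\le\min(\gamma,5/k)$.

\begin{claim}\label{clm:level}
There are universal constants $0<\gamma_0\le1/4$ and $c_0>0$ such that the following holds for $0<\gamma\le\gamma_0$ and $k\ge1$. Let $P\subseteq\{0,1\}^m$ have measure $a\ge2^{-k}$ and biases $b_j$. Then
\[ \Sigma\eqdef\log(1/a)-\sum_jH_k(b_j)\ \ge\ 0. \]
Moreover, let $S\eqdef\{j:|b_j|\ge1/2\}$, and let $Q$ be the subcube on which $\chi_j$ has the sign of $b_j$ for all $j\in S$. Put
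\[ \xi\eqdef\frac{|Q\setminus P|}{|Q|},\qquad \rho\eqdef\frac{|P\setminus Q|}{|P|}. \]
If $\Sigma<c_0$, then $P\cap Q$ is nonempty, $\xi+\rho\le2\Sigma$, and for all weights $\theta_j\in[0,1]$,
\begin{equation}\label{eq:weighted}
\log\frac1a-\sum_j\theta_jH_k(b_j)\ \ge\ \log\frac1{1-\xi}-2\sum_{j\notin S}\theta_j(b'_j)^2,
\end{equation}
where the $b'_j$ are the biases of $P\cap Q$.
\end{claim}

\begin{proof}
Let $N\eqdef\sum_jb_j^2(1-|b_j|)$. By~\eqref{eq:chang}, $\sum_jb_j^2\le2k$. So by~\eqref{eq:pert} and Cauchy--Schwarz, for every set $J$ of coordinates,
\begin{equation}\label{eq:Hh}
\sum_{j\in J}\big(H_k(b_j)-h(b_j)\big)\le C\sigma\min\big(2k,\sqrt{2kN}\big)\le C_1\min\big(1,\sqrt{\gamma N}\big).
\end{equation}
We first show that there is room for this error in~\eqref{eq:chang} unless $N$ is small:
\begin{equation}\label{eq:deficit}
\delta\eqdef\log(1/a)-\sum_jh(b_j)\ \ge\ c_1\ln(1+N).
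\end{equation}
We use exponential tilting and anti-concentration, the classical way of finding a missing factor in a Chernoff bound (cf.~\cite{Tal95}). Let $\pi$ be the product measure with $\E_\pi\chi_j=b_j$. On its support, which contains $P$, let
\[ Y\eqdef\sum_jY_j,\qquad Y_j\eqdef\ln(1+b_j\chi_j)-h(b_j)\ln2 . \]
The average of $Y$ over $P$ is zero, so $a=\E[1_P(1+Y)]$. The density of $\pi$ is $e^Y2^{\sum h(b_j)}$, and therefore
\begin{equation}\label{eq:tilt}
2^{-\delta}\le\E_\pi\big[(1+Y)_+e^{-Y}\big].
\end{equation}
Let $X_j$ be the difference of two independent copies of $Y_j$ under $\pi$. With probability $(1-b_j^2)/2$ the two bits differ, and then $|X_j|\ge2|b_j|$. Hence $V\eqdef\sum_j\E\min(X_j^2,1)\ge N/2$.

Esseen's inequality for sums of independent random variables~\cite{Ess68} states that $Y$ lies in any given unit interval with probability at most $C/\sqrt V$. So~\eqref{eq:tilt} gives $2^{-\delta}=O(1/\sqrt N)$, which proves~\eqref{eq:deficit} for large $N$. For bounded $N$, use
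\[ (\E_\pi\cos\lambda Y)^2\le\prod_j\E\cos\lambda X_j\le\exp\Big(-\sum_j\E[1-\cos\lambda X_j]\Big). \]
Since $\int_0^1(1-\cos\lambda y)\,d\lambda\ge c\min(y^2,1)$, some $\lambda\in[0,1]$ has $\E_\pi\cos\lambda Y\le e^{-cN}$. Also $1-(1+y)_+e^{-y}\ge c\min(y^2,1)\ge \frac c2(1-\cos\lambda y)$. Thus~\eqref{eq:tilt} gives $1-2^{-\delta}\ge c(1-e^{-cN})$, and~\eqref{eq:deficit} follows.

Let $N_1>0$ be a universal constant, small enough for the estimates below. By~\eqref{eq:Hh} and~\eqref{eq:deficit}, we may then choose $\gamma_0$ so that $\Sigma\ge\frac{c_1}2\ln(1+N_1)$ whenever $N\ge N_1$. Set $c_0\eqdef\min\{\frac{c_1}2\ln(1+N_1),N_1\}$. It remains to treat $N<N_1$.

Let $U\eqdef\sum_{j\in S}(1-H_k(b_j))$. A union bound and $H_k(b)\le b^2$ give
\[ \rho\le\frac12\sum_{j\in S}(1-|b_j|)\le\min(2N_1,\,U/3). \]
Since $a(1-\rho)=2^{-|S|}(1-\xi)$ and $\log(1-\rho)\ge-2\rho$, we get
\begin{equation}\label{eq:large}
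\log\frac1a-\sum_{j\in S}H_k(b_j)\ \ge\ \log\frac1{1-\xi}+\frac U3 .
\end{equation}
As $\sum_{j\notin S}b_j^2\le2N_1$, it follows that $\Sigma\ge\xi-2N_1$. If $\xi\ge3N_1$ then $\Sigma\ge c_0$ and we are done, so assume that $\xi<3N_1$.

For $z\in\{0,1\}^S$, let $p_z$ be the fraction of $P$ lying in the fiber $\{x_S=z\}$, and let $b^z$ be the vector of biases, outside $S$, of this part of $P$. The density of $P$ in the fiber is $p_z(1-\xi)/(1-\rho)\ge p_z/2$, so $\|b^z\|_2^2\le2\log(2/p_z)$ by~\eqref{eq:chang}. Write $\sum'$ for a sum over the fibers other than $Q$ that meet $P$. By Cauchy--Schwarz, subadditivity of entropy and~\eqref{eq:Hh},
\begin{align*}
\sum_{j\notin S}\big(b_j-(1-\rho)b_j'\big)^2=\Big\|{\sum}'p_zb^z\Big\|_2^2
&\le2\rho\,{\sum}'p_z\log\frac2{p_z}
\le2\rho\Big(\rho+\sum_{j\in S}(1-h(b_j))\Big)\\
&\le2\rho\big(\rho+U+C_1\sqrt{N_1}\big)\le\frac U{12}.
\end{align*}
Hence $\sum_{j\notin S}\theta_jH_k(b_j)\le2\sum_{j\notin S}\theta_j(b'_j)^2+U/6$. Together with~\eqref{eq:large}, this proves~\eqref{eq:weighted} with an additional $U/6$ on the right side.

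Finally, apply~\eqref{eq:chang} to $Q\setminus P$ inside the cube $Q$. This gives
\[ (1-\xi)^2\sum_{j\notin S}(b'_j)^2\le2\xi^2\log(1/\xi), \]
so $\sum_{j\notin S}(b'_j)^2\le\xi/4$. Taking all $\theta_j=1$, we obtain $\Sigma\ge\xi/2+U/6\ge(\xi+\rho)/2\ge0$.
\end{proof}

\subsection{Restricting the least influential variable}

For $|d|\le x$, let $\Gamma(x,d)\eqdef\frac12\big(\Phi(x+d)+\Phi(x-d)\big)-\Phi(x)$.

\begin{claim}\label{clm:step}
Let $0<\gamma\le1/2$, $k\ge1$ and $x=2^{-k}$. If $x_j\ge x$ and $|b_j|\le1$ for all $j$, then
\[ \Phi(x)-\sum_j\Gamma(x_j,b_jx)\ \ge\ (2^\gamma-1)x^{1+\gamma}+\Lambda\Big(k-1-\sum_j\sqrt{x/x_j}\,H_k(b_j)\Big), \]
where $\Lambda\eqdef x\ln2\int_0^\gamma2^{-ks}(2^s-1)\,ds$. If $k\ge1/\gamma$, then $\Lambda\ge cx/k^2$.
\end{claim}

\begin{proof}
By~\eqref{eq:quad},
\begin{align*}
\Gamma(x_j,b_jx)&=\ln2\int_0^\gamma x_j^{1+s}q_s(b_jx/x_j)\,ds\\
&\le\ln2\int_0^\gamma(x/x_j)^{1-s}x^{1+s}q_s(b_j)\,ds\le\sqrt{x/x_j}\,\Lambda H_k(b_j).
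\end{align*}
Also,
\[ \Phi(x)-(k-1)\Lambda=x\ln2\int_0^\gamma\big(k2^{-ks}-(k-1)2^{-(k-1)s}\big)ds=(2^\gamma-1)x^{1+\gamma}. \]
For the bound on $\Lambda$, integrate only over $[0,1/k]$.
\end{proof}

Let $f$ be monotone and nonconstant. From now on we ignore variables of influence zero. Let $i$ be a remaining variable of least influence, and put $w\eqdef w_i$. Let $f_+$ and $f_-$ be the restrictions of $f$ to $x_i=1$ and $x_i=0$. The set $P\eqdef\{f_+\ne f_-\}$ has measure $a=2w$. Let $b_j$, $j\ne i$, be its biases. Since $f_+-f_-=1_P$ and $f_\pm$ are monotone,
\begin{equation}\label{eq:restrict}
\mu(f_\pm)=\mu\pm w,\qquad w_j(f_\pm)=w_j\pm b_jw\quad(j\ne i).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:gamma}]
Take $\gamma_0$ from Claim~\ref{clm:level}. Since $\Phi$ is increasing, shifting reduces the theorem to monotone functions. We use induction on the number of variables, constant functions being trivial. Let $k=\log(1/w)$, so that $k-1=\log(1/a)$. By~\eqref{eq:restrict} and Claims~\ref{clm:level} and~\ref{clm:step}, the left side of the inequality for $f$ exceeds the average of the left sides for $f_\pm$ by
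\[ \Phi(w)-\sum_{j\ne i}\Gamma(w_j,b_jw)\ge(2^\gamma-1)w^{1+\gamma}. \]
The corresponding difference of the right sides is $\mu^{1+\gamma}q_\gamma(w/\mu)$. By~\eqref{eq:quad} and $w\le\mu$, this is at most $(2^\gamma-1)w^{1+\gamma}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $\gamma=\gamma_0$. In this proof, $o(1)$ denotes a quantity tending to $0$ as $\mu_0\to0$, uniformly in $n$ and in all other parameters. We take $\mu_0$ to be a sufficiently small constant.

We record the behavior of $G$ for small $x$. With $\ell=\log(1/x)$, one has $G(x)=x/\ell+x^2A(x,1/\ell)$ for a function $A$ that is smooth near $(0,0)$. Differentiating, we get
\begin{equation}\label{eq:G}
\begin{gathered}
G'(x)=\frac1\ell+O\Big(\frac1{\ell^2}\Big),\qquad 0<G''(x)=O\Big(\frac1{x\ell^2}\Big),\\
(G-\Phi)(x)=O(x^{1+\gamma}),\qquad (G-\Phi)''(x)=O(x^{\gamma-1}).
\end{gathered}
\end{equation}
It follows that for small $x>0$ and small $x'\ge0$,
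\begin{equation}\label{eq:taylor}
G(x')\le G(x)+G'(x)(x'-x)+O\Big(\frac{(x'-x)^2}{x\ell^2}\Big).
\end{equation}
Indeed, for $x'\ge x$ the bound on $G''$ is decreasing. For $x'<x$ the remainder is $\int_{x'}^x(u-x')G''(u)\,du$, and $(u-x')/u\le(x-x')/x$.

Next, for any Boolean function with $\nu>0$, the number $u=w_j/(\nu+w_j)$ is at least $w_j$, and so
\begin{equation}\label{eq:GPhi}
G(\beta_j)=\frac{-\ln(1-u)}{\log(1/u)}\ge\Phi(u)\ge\Phi(w_j).
\end{equation}

Fix $n$. On Boolean functions of at most $n$ variables with $\mu\le1/2$, define
\[ D(f)\eqdef\sum_jG(\beta_j)+\ln\nu+\Pi(\mu),\qquad \Pi(\mu)\eqdef20\mu_0^{\gamma-1}(\mu-\mu_0)_+^2 . \]
We shall show that every monotone minimizer of $D$ is a tribes function. The penalty $\Pi$ keeps the mean of a minimizer small while still allowing us to compare it with its restrictions.

By~\eqref{eq:GPhi} and Theorem~\ref{thm:gamma}, $D(f)\ge\Pi(\mu)-2\mu^{1+\gamma}$, which is positive for $2\mu_0\le\mu\le1/2$. Since $D(0)=0$, every minimizer satisfies
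\begin{equation}\label{eq:small}
\mu<2\mu_0,\qquad \sum_jG(\beta_j)\le\ln(1/\nu)=o(1).
\end{equation}
Let $f$ be a nonconstant monotone minimizer, and let $i,w,f_\pm,P,a,b_j$ be as in~\eqref{eq:restrict}. Put
\[ \beta\eqdef\beta_i,\qquad k\eqdef\log(1/\beta),\qquad \theta_j\eqdef\sqrt{w/w_j}\le1. \]
Then $\beta=o(1)$ and $a=2\nu\beta\ge2^{-k}$. Since $G(\beta_j)\ge w_j/2k$, \eqref{eq:small} gives $\sum_jw_j\le k$, so there are at most $k/w$ variables. With~\eqref{eq:chang} and Cauchy--Schwarz, we have
\begin{equation}\label{eq:norms}
\sum_jw_j\le k,\qquad\sum_jb_j^2\le2k,\qquad\sum_j|b_j|\le k\sqrt{2/w}.
\end{equation}

\begin{claim}\label{clm:tight}
$\displaystyle \log\frac1a-\sum_{j\ne i}\theta_jH_k(b_j)\le\log\frac1\nu+O(k^3\beta^\gamma)$.
\end{claim}

\begin{proof}
By~\eqref{eq:restrict}, $\nu(f_\pm)=\nu(1\mp\beta)$ and $\beta_j(f_\pm)=(\beta_j\pm b_j\beta)/(1\mp\beta)$. By minimality, the average of $D(f_\pm)$ with weights $(1\mp\beta)/2$ is at least $D(f)$. We estimate this average term by term.

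The average of $\ln\nu(f_\pm)$ is $\ln\nu+O(\beta^2)$. Since $\Pi$ is nondecreasing, the weighted average of $\Pi(\mu\pm w)$ is at most the unweighted one, and hence at most $\Pi(\mu)+20\mu_0^{\gamma-1}w^2$. This is $\Pi(\mu)+O(\beta^{1+\gamma})$, because $w\le2\mu_0$.

By~\eqref{eq:G}, for $\lambda$ near $1$,
\[ \lambda G(x/\lambda)=G(x)+(\lambda-1)\big(G(x)-xG'(x)\big)+O\big((\lambda-1)^2x\big), \]
and $G(x)-xG'(x)$ has bounded derivative. So the weighted average of $G(\beta_j(f_\pm))$ is
\[ \tfrac12\big(G(\beta_j+b_j\beta)+G(\beta_j-b_j\beta)\big)+O\big(\beta^2|b_j|+\beta^2\beta_j\big). \]
By~\eqref{eq:G}, second differences of $G-\Phi$ are bounded by a constant times those of $x^{1+\gamma}$. Hence the main term above is $G(\beta_j)+\Gamma(\beta_j,b_j\beta)+O(\beta^{1+\gamma}b_j^2)$, by~\eqref{eq:quad} and $\beta_j\ge\beta$. Finally, the term $G(\beta)=\Phi(\beta)+O(\beta^{1+\gamma})$ is absent from $D(f_\pm)$. Summing the errors with~\eqref{eq:norms}, we find
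\[ \Phi(\beta)-\sum_{j\ne i}\Gamma(\beta_j,b_j\beta)\le O(k\beta^{1+\gamma}). \]
Now apply Claim~\ref{clm:step} with $x=\beta$, noting that $k-1=\log(1/a)-\log(1/\nu)$.
\end{proof}

We next show that $i$ lies in an approximate tribe. For a set $T$ of variables and $z\in\{0,1\}^T$, let $f_z$ be the restriction of $f$ to $x_T=z$, and let $\nu_z\eqdef\nu(f_z)$. The all-ones vector is denoted $\one$.

\begin{claim}\label{clm:approx}
There is a set $T$ of $t=k+o(1)$ variables such that, with $p\eqdef2^{-t}$:
\begin{enumerate}
\item[(a)] $w_j=(1+o(1))p$ for all $j\in T$;
\item[(b)] $\nu_z=1-o(1)$ for all $z\ne\one$;
\item[(c)] $\eps\eqdef\nu_\one\le p^{\gamma/2}$.
\end{enumerate}
\end{claim}

\begin{proof}
Use the notation of Claim~\ref{clm:level} for the set $P$. Claim~\ref{clm:tight} says that
\[ \Sigma+\sum_{j\ne i}(1-\theta_j)H_k(b_j)\le o(1), \]
and all terms on the left are nonnegative. Hence $\Sigma=o(1)$, so $\xi,\rho=o(1)$ and $w=(1+o(1))2^{-|S|-1}$. For $j\in S$ we have $H_k(b_j)\ge1/8$, and so $w_j=(1+o(1))w$.

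Let $T$ consist of $i$ and those $j\in S$ with $b_j>0$, and let $t=|T|$. For an assignment $y$ to the other variables, let $m(y)$ be the mean of $f(\cdot,y)$ on $\{0,1\}^T$. We have $f_+=1$ on $P\cap Q$, and $Q$ fixes the variables of $S\setminus T$ to $0$. So by monotonicity, $f(\one,y)=1$ with probability at least $1-\xi$. Also $\Pr[m(y)>1/4]\le4\mu$. Thus $2^{-t}\le m(y)\le1/4$ with probability $1-o(1)$. Applying~\eqref{eq:harper} to $f(\cdot,y)$ for these $y$ gives
\[ (1-o(1))\,t2^{-t}\le\sum_{j\in T}w_j=(1+o(1))\,t2^{-|S|-1}. \]
Therefore $T=S\cup\{i\}$ and $Q=\{x_S=\one\}$. This proves (a) and $t=k+o(1)$.

If $z_i=1$, then $\nu_{z^i}-\nu_z$ is the density of $P$ in the fiber $\{x_S=z_S\}$. For $z=\one$ this gives $\nu_{\one^i}\ge1-\xi$. For $z=\one^j$ with $j\in S$, the density is at most $\rho a2^{|S|}=o(1)$, so $\nu_z\ge\nu_{z^i}-o(1)\ge\nu_{\one^i}-o(1)$. Now (b) follows by monotonicity.

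For (c) we need the full precision of Claim~\ref{clm:tight}. Let
\[ F(y)\eqdef\Pr_{x_S}[f_-(x_S,y)=0]-1_P(\one,y),\qquad \zeta\eqdef\E F=\nu+w-(1-\xi). \]
By monotonicity, $0\le F\le1$, and $F(y)=1$ whenever $f_\one(y)=0$. Hence $\eps\le\zeta\le\xi=o(1)$. For $j\notin T$,
\[ (1-\xi)b_j'=-w_j(f_-)-\E[F\chi_j],\qquad 0\le w_j(f_-)\le2w_j . \]
Applying~\eqref{eq:chang} to $F$ and using~\eqref{eq:norms}, we obtain
\[ \sum_{j\notin T}\theta_j(b'_j)^2=O\Big(\sqrt w\sum_jw_j^{3/2}+\zeta^2\log\frac1\zeta\Big)\le O(k\sqrt w)+o(1)\zeta. \]
Combining this with~\eqref{eq:weighted} and Claim~\ref{clm:tight} gives
\[ \log\frac{\nu}{\nu+w-\zeta}\le o(1)\zeta+O(k^3\beta^\gamma). \]
The left side is at least $\zeta-O(\beta)$. Thus $\eps\le\zeta=O(k^3\beta^\gamma)$, which is at most $p^{\gamma/2}$.
\end{proof}

\begin{claim}\label{clm:exact}
We have $f=g\vee\bigwedge_{j\in T}x_j$, where $g$ is a monotone minimizer of $D$ that does not depend on the variables in $T$.
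\end{claim}

\begin{proof}
Let $\dist(z,z')\eqdef\Pr[f_z\ne f_{z'}]$. For $j\in T$, let $v_j$ be $p$ times the sum of $\dist(z,z^j)$ over the edges $\{z,z^j\}$ of $\{0,1\}^T$ that avoid $\one$, and let $v\eqdef\sum_{j\in T}v_j$. Then
\begin{equation}\label{eq:split}
w_j=v_j+p(\nu_{\one^j}-\eps)\qquad(j\in T),
\end{equation}
so $v_j=o(1)p$ by Claim~\ref{clm:approx}. Our goal is to show that $v=\eps=0$.

Let $\omega,\omega'$ be independent and uniform in $\{0,1\}^T\setminus\{\one\}$. We claim that
\begin{equation}\label{eq:paths}
p\sum_{j\in T}\E\dist(\one^j,\omega)\le\frac{3v}{t-1},\qquad \E\dist(\omega,\omega')=O\Big(\frac v{pt^2}\Big).
\end{equation}
Choose $j\in T$ uniformly, and list the zeros of $\omega$ in a random order $l_1,l_2,\dots$. If $j\ne l_1$, walk from $\one^j$ to $\one^{l_1}$ through the point with zeros at $j$ and $l_1$. Then walk to $\omega$ by switching off $l_2,l_3,\dots$. This path avoids $\one$, and its law is invariant under permutations of $T$. The edges joining points with $m$ and $m+1$ zeros form a single orbit, of size $t\binom{t-1}m$. For $1\le m\le t-2$ this size is at least $t(t-1)$, and the path takes at most three steps in the orbit. The orbit with $m=t-1$ has $t$ edges and is used, once, with probability $1/(2^t-1)$. So each edge is traversed at most $3/(t(t-1))$ times in expectation. The triangle inequality gives the first bound in~\eqref{eq:paths}, and another application of it gives the second.

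Let $g_\omega$ be obtained from $f$ by replacing the restriction $f_\one$ by $f_\omega$. Then $g_\omega\le f$, so the penalty does not increase. With $\bar\nu\eqdef\E\nu_\omega$, we have
\[ \nu=(1-p)\bar\nu+p\eps,\qquad \nu(g_\omega)=(1-p)\bar\nu+p\nu_\omega . \]
Let $\tE$ denote expectation over $\omega$ with the density $\nu(g_\omega)/\bar\nu=1+o(1)$. We bound $\tE D(g_\omega)-D(f)$ in three parts.

\medskip\noindent\emph{The term $\ln\nu$.}
By Jensen's inequality, $\tE\ln\nu(g_\omega)\le\ln\bar\nu+O(p^2\Var[\nu_\omega])$. Moreover, $\Var[\nu_\omega]\le\E\dist(\omega,\omega')$ and $\bar\nu=(\nu-p\eps)/(1-p)$. Hence, by~\eqref{eq:paths},
\begin{equation}\label{eq:part1}
\tE\ln\nu(g_\omega)-\ln\nu\le-\ln(1-p)-\frac{p\eps}\nu+O\Big(\frac v{t^2}\Big).
\end{equation}

\medskip\noindent\emph{Variables in $T$.}
Let $\beta_*\eqdef p/(1-p)$. Then $tG(\beta_*)=-\ln(1-p)$ and $G'(\beta_*)=1/t+O(1/t^2)$. By~\eqref{eq:split},
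\[ \nu(\beta_j-\beta_*)=v_j-p(\bar\nu-\nu_{\one^j})-\beta_*\eps , \]
and $|\bar\nu-\nu_{\one^j}|\le\E\dist(\one^j,\omega)$. So the convexity of $G$ near $0$ and~\eqref{eq:paths} yield
\[ \sum_{j\in T}G(\beta_j)\ge-\ln(1-p)+\frac v{\nu t}-\frac{p\eps}\nu-O\Big(\frac v{t^2}+\frac{p\eps}t\Big). \]
On the other hand, $w_j(g_\omega)=v_j+p\dist(\one^j,\omega)$, which is $o(1)p$ for all $j\in T$ and all $\omega$, by Claim~\ref{clm:approx}(b). Thus $\beta_j(g_\omega)\le2^{-t-L}$ for some $L\le t$ with $1/L=o(1)$. Using $G(x)\le x/\log(1/x)$, \eqref{eq:paths} and $\nu/\bar\nu=1+O(p)$, we get
\[ \tE\sum_{j\in T}G(\beta_j(g_\omega))\le\frac{v\,(1+3/(t-1))}{\bar\nu\,(t+L)}\le\frac v{\nu t}-\Big(\frac L2-O(1)\Big)\frac v{t^2}. \]
Therefore
\begin{equation}\label{eq:part2}
\sum_{j\in T}\big(\tE G(\beta_j(g_\omega))-G(\beta_j)\big)\le\ln(1-p)+\frac{p\eps}\nu+O\Big(\frac{p\eps}t\Big)-\Big(\frac L2-O(1)\Big)\frac v{t^2}.
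\end{equation}

\medskip\noindent\emph{Variables outside $T$.}
Let $\bar f\eqdef\E_\omega f_\omega$, and define a function of the variables $y$ outside $T$ by
\[ u_\omega\eqdef p(1-f_\one)+p(1-p)(f_\omega-\bar f). \]
Put $d_0\eqdef-\E_y u_\omega$ and $d_j\eqdef\E_y[u_\omega\chi_j]$ for $j\notin T$. Then $(1-p)\nu(g_\omega)=\nu+d_0$. Since every $f_z$ is monotone, also $(1-p)w_j(g_\omega)=w_j+d_j$. Hence
\[ \beta_j(g_\omega)-\beta_j=\frac{d_j-\beta_jd_0}{\nu+d_0},\qquad \tE\big[\beta_j(g_\omega)-\beta_j\big]=\frac{p\,(\eps\beta_j-w_j(f_\one))}{\nu-p\eps}. \]
We apply~\eqref{eq:taylor} at $x=\beta_j$ and sum over $j\notin T$.

For the linear terms, $\sum_j\beta_jG'(\beta_j)=o(1)$ by~\eqref{eq:G} and~\eqref{eq:small}, and $G'(\beta_j)\ge G'(\beta)=(1+o(1))/t$. By~\eqref{eq:harper} for $1-f_\one$ and Claim~\ref{clm:approx}(c),
\[ \sum_{j\notin T}w_j(f_\one)\ge\eps\log(1/\eps)\ge\gamma t\eps/2 . \]
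So the linear terms contribute at most $-(\gamma/2-o(1))p\eps$.

For the quadratic terms, $\beta_j\log^2(1/\beta_j)\ge\beta k^2\ge cpt^2$. By Bessel's inequality, $\sum_j\beta_j^2=O(1)$ and $d_0^2+\sum_{j\notin T}d_j^2\le\E_yu_\omega^2$. The average of the last quantity over $\omega$ is at most $2p^2(\eps+\E\dist(\omega,\omega'))$. By~\eqref{eq:paths}, the quadratic terms contribute $O(p\eps/t^2+v/t^4)$. Thus
\begin{equation}\label{eq:part3}
\sum_{j\notin T}\big(\tE G(\beta_j(g_\omega))-G(\beta_j)\big)\le-\Big(\frac\gamma2-o(1)\Big)p\eps+O\Big(\frac v{t^4}\Big).
\end{equation}

\medskip
Adding~\eqref{eq:part1}, \eqref{eq:part2} and~\eqref{eq:part3}, and using that $f$ minimizes $D$ among all functions, monotone or not, we obtain
\[ 0\le\tE D(g_\omega)-D(f)\le-\Big(\frac\gamma2-o(1)\Big)p\eps-\Big(\frac L2-O(1)\Big)\frac v{t^2}. \]
For small $\mu_0$ both parentheses are positive, so $\eps=v=0$. Thus $f_\one\equiv1$. Since $\{0,1\}^T\setminus\{\one\}$ is connected, all the other restrictions $f_z$ equal one monotone function $g$. Then $g_\omega=g$ for every $\omega$, and the last display shows that $D(g)=D(f)$.
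\end{proof}

By Claim~\ref{clm:exact} and induction on the number of variables of nonzero influence, every monotone minimizer of $D$ is a tribes function. Shifting does not increase $D$, so a monotone minimizer exists. On tribes functions, $D=\Pi(\mu)\ge0$. Hence the minimum of $D$ is $0$. As $\Pi$ vanishes on $[0,\mu_0]$, this proves~\eqref{eq:main}.

It remains to treat equality for a function $f$ with $\mu\le\mu_0$ that need not be monotone. Such an $f$ is a minimizer, and so are its successive shifts $f=f^{(0)},f^{(1)},\dots,f^{(n)}$. Since $G$ is strictly increasing, they all have the same influences, and $f^{(n)}$ is a tribes function.

Suppose that $f^{(i)}$ is a tribes function. Consider the set of edges in direction $i$ on which it is nonconstant, as a subset of $\{0,1\}^{n-1}$. This set is either empty or a product of a point, a cube, and cubes with one vertex removed, so it is connected. It is also the corresponding set for $f^{(i-1)}$. If $f^{(i-1)}$ increased on one of these edges and decreased on another, then this would happen for two edges adjacent in some direction $j$, and the shift would strictly decrease the influence of $j$. Hence $f^{(i-1)}$ equals $f^{(i)}$, possibly with $x_i$ negated. By downward induction, $f$ is a tribes function. \qed

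\subsection{Proof of Theorem~\ref{thm:converse}}

Let $\gamma=\gamma_0$ and $\mu_1\eqdef(1-2^{-\gamma})\mu_0/2$. By Theorem~\ref{thm:gamma} and~\eqref{eq:GPhi},
\[ (1-2^{-\gamma})\mu(f)\le\sum_j\Phi(w_j(f))\le\sum_j\Phi(w_j(g))\le\sum_jG(\beta_j(g))=\ln\frac1{\nu(g)}\le2\mu_1 . \]
So $\mu(f)\le\mu_0$, and Theorem~\ref{thm:main} applies to $f$. Suppose that $\mu(f)\ge\mu(g)$, and let $r\eqdef\nu(g)/\nu(f)\ge1$. By~\eqref{eq:G}, $G(x)/x^2$ is decreasing for small $x$. Therefore
\[ \ln\frac1{\nu(f)}\le\sum_jG(\beta_j(f))\le\sum_jG(r\beta_j(g))\le r^2\ln\frac1{\nu(g)}. \]
Since $\nu^2\ln(1/\nu)$ is strictly decreasing on $[e^{-1/2},1]$, this forces $r=1$ and equality throughout. Thus $f$ is a tribes function with the same mean and influences as $g$. The numbers $\beta_j$ determine the sizes of the tribes, so $f$ is obtained from $g$ by permuting and negating variables. \qed

\end{document}
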